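\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,framed,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LOCAL}{\mathsf{LOCAL}}
\newcommand{\CONGEST}{\mathsf{CONGEST}}

\title{Distributed Approximation of Maximum Independent Set\\ When the Optimum Is Sparse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call an independent set \emph{$\beta$-sparse} if no node has more than $\beta$ neighbors in it. This is the only property of the optimum used by the local ratio algorithm of Bar-Yehuda, Censor-Hillel, Ghaffari and Schwartzman (PODC 2017), which achieves ratio $\beta$. For matchings, where $\beta=2$, they reduce the unweighted ratio to $1+\eps$ in the optimal $O(\log\Delta/\log\log\Delta)$ rounds, where $\Delta$ is the maximum degree. We ask which ratios can be reached for a larger constant $\beta$, and how fast. We work in the randomized $\LOCAL$ model, and ratios are in expectation.

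In unweighted graphs, local search gives ratio $\beta/2+\eps$ in the same optimal time. In graphs of constant neighborhood independence with weights in $[1,W]$, we achieve ratio $\beta/4+\sqrt\beta+1+\eps$ in $O(\log\Delta+\log W)$ rounds. This includes weighted matching in hypergraphs of rank $\beta$. Every ratio below $\beta/4$ requires $\Omega(\log n)$ rounds on $n$-node graphs of constant degree.

We then show that the lost $\log\log\Delta$ factor cannot be recovered. Every ratio below $(\beta-1)/3$ requires $\Omega(\log\Delta)$ rounds on unweighted graphs that have a $\beta$-sparse optimum and neighborhood independence at most $3\beta$, even when $\Delta=n^{\Omega(1)}$. For $\beta\geq175$, constant-factor approximation on this class therefore has three different tight complexities, $\Theta(\log\Delta/\log\log\Delta)$, $\Theta(\log\Delta)$ and $\Theta(\log n)$, each on an interval of ratios.
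\end{abstract}

\section{Introduction}

We study how the time needed to approximate a maximum weight independent set (MaxIS) depends on the approximation ratio. We use the $\LOCAL$ model, in which the $n$ nodes of a graph $G=(V,E)$ have unique identifiers and private random bits, and exchange messages of unbounded size in synchronous rounds. Degrees are at most $\Delta$, and the node weights $w_v$ lie in $[1,W]$.

Bar-Yehuda, Censor-Hillel, Ghaffari and Schwartzman~\cite{BCGS} give a local ratio algorithm that is a $\Delta$-approximation in general graphs and a $2$-approximation in line graphs. Both bounds come from counting the nodes of the optimum in a closed neighborhood $N[v]$. Let us call an independent set $B$ \emph{$\beta$-sparse} if $|N[v]\cap B|\leq\beta$ for every $v\in V$, and let $\OPT_\beta$ be the largest weight of such a set. Their analysis shows that the output has weight at least $\OPT_\beta/\beta$. For unweighted matching they go on to obtain ratio $1+\eps$ in $O(\log\Delta/\log\log\Delta)$ rounds, which is optimal for any constant ratio~\cite{KMW}. So all constant ratios above $1$ are equally hard for matching. Does this remain true for larger $\beta$, at least among the ratios that can be reached in time independent of $n$? We show that it does not.

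We say that an algorithm has \emph{ratio $\rho$} if it always outputs an independent set $I$, not necessarily sparse, with $\E[w(I)]\geq\OPT_\beta/\rho$. This is the usual approximation ratio whenever some optimum is $\beta$-sparse, as it is in all our hard instances. The \emph{neighborhood independence} $\kappa$ is the largest size of an independent set inside a closed neighborhood. If $\kappa\leq\beta$, then every independent set is $\beta$-sparse. Throughout, $\beta$, $\rho\geq1$ and $\eps\in(0,1]$ are constants, and the nodes know upper bounds on $\Delta$, $W$ and $\kappa$. The results are listed in Table~\ref{tab:results}.

\begin{table}[htbp]
\centering\small
\begin{tabular*}{\linewidth}{@{}l@{\extracolsep{\fill}}lll@{}}
\toprule
Ratio & Graphs & Previous bound & This paper\\
\midrule
$\beta/2+\eps$ \ $(\beta\geq3)$ & unweighted & $O(\log n)$ & $O(\log\Delta/\log\log\Delta)$\\
$\beta/4+\sqrt\beta+1+\eps$ & weighted, $\kappa=O(1)$ & $O(\log n)$ & $O(\log\Delta+\log W)$\\
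below $(\beta-1)/3$ & unweighted, $\kappa\leq3\beta$ & $\Omega(\log\Delta/\log\log\Delta)$ & $\Omega(\log\Delta)$\\
below $\beta/4$ & unweighted, $\kappa\leq\beta$, $\Delta=O(1)$ & --- & $\Omega(\log n)$\\
\bottomrule
\end{tabular*}
\caption{Randomized $\LOCAL$ round complexities. Ratios are in expectation and relative to $\OPT_\beta$. The previous bounds are the general ones of~\cite{CL} and~\cite{KMW}.}
\label{tab:results}
\end{table}

\subsection{Results, Part I: Algorithms}

\paragraph{Half the local ratio bound, in optimal time.} In unweighted graphs, ratio $\beta/2+\eps$ takes $O(\log\Delta/\log\log\Delta)$ rounds (Theorem~\ref{thm:fast}). This is a short combination of known tools, and it serves as our baseline. We replace the augmenting paths of~\cite{BCGS} by the local improvements of Hurkens and Schrijver~\cite{HS}.

\paragraph{A quarter of the local ratio bound.} Our main algorithm has ratio $\beta/4+\sqrt\beta+1+\eps$ and runs in $O(\kappa^2\log\Delta+\log W)$ rounds (Theorem~\ref{thm:quarter}). The line graph of a hypergraph of constant rank $r$ has $\kappa\leq r$. We thus get an $(r/4+\sqrt r+1+\eps)$-approximation of maximum weight hypergraph matching in $O(\log\Delta+\log W)$ rounds.

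\paragraph{Method outline.} We first compute a fractional solution that, near every small set of nodes, is a mixture of $\beta$-sparse independent sets. We then round it in a constant number of rounds per weight layer. Selecting a set $C$ destroys the fractional value in its neighborhood. We pay for this by also selecting, with a smaller probability, a random independent subset of that neighborhood. This second set destroys more value, which is paid for by a third, and so on. A node with a $\tau$ fraction of its neighborhood inside the destroyed region needs payment proportional to $\tau$, and selecting it does new damage proportional to $1-\tau$. The inequality $\tau(1-\tau)\leq1/4$ makes the payments decay geometrically.

\subsection{Results, Part II: Lower Bounds}

\paragraph{The running time is optimal.} Every ratio below $(\beta-1)/3$ requires $\Omega(\log\Delta)$ rounds, on unweighted graphs with a $\beta$-sparse optimum and $\kappa\leq3\beta$ (Theorem~\ref{thm:logdelta}). For $\beta\geq175$ and small $\eps$, our main algorithm has such a ratio and matches this bound on these graphs. The hard graphs have only $\Delta^{O(1)}$ nodes. Hence, as a function of $n$, beating $(\beta-1)/3$ is as hard as finding a $(1+\eps)$-approximation.

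\paragraph{The constant $1/4$ is optimal.} Every ratio below $\beta/4$ requires $\Omega(\log n)$ rounds, even when $\kappa\leq\beta$ and $\Delta$ is a constant (Theorem~\ref{thm:logn}). Together, the four theorems give the three tight complexities of Corollary~\ref{cor:three}.

\paragraph{Method outline.} The $\Omega(\log\Delta)$ bound comes from an algebraic construction. The graph consists of cliques whose nodes are strings of $\Theta(\log\Delta)$ digits, and the optimum takes the zero string from each clique. Neighboring cliques compare their strings in blocks of three digits, and each clique uses three different alignments of the blocks. The position of the first nonzero digit, modulo three, forces a string to compete for one of three scarce resources. Thus only strings that are almost entirely zero can form a large solution. However, the adjacency rule is invariant under translations. As a result, each round of communication reveals only three more digits of the zero string.

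\subsection{Related Work}

In the sequential setting, graphs with $\kappa\leq\beta$ are called $(\beta+1)$-claw-free. Local search approximates MaxIS in them within $\beta/2+\eps$ without weights~\cite{HS}, and within $(\beta+1)/2+\eps$ with weights~\cite{Berman}. Ratio $(1/4-o(1))\beta$ is hard under the Unique Games Conjecture~\cite{LM}, and NP-hard under randomized reductions~\cite{MZ}. Two recent preprints~\cite{SP1,SP2} reach the leading constant $1/4$ with sequential algorithms, for weighted claw-free graphs. They are the closest work to Theorem~\ref{thm:quarter}, and the constant $1/4$ is due to them. What is new in that theorem is the locality of the algorithm. Its proof does not depend on these papers.

In the distributed setting, Koufogiannakis and Young~\cite{KY} give an $r$-approximation for weighted matching in rank-$r$ hypergraphs, and Harris~\cite{Harris} gives fast $O(r)$-approximations. Faour et al.~\cite{FGGKR} obtain ratio $(1+\eps)\kappa$ for MaxIS deterministically in $O(\log^2(\Delta W)+\log^*n)$ rounds of $\CONGEST$. For general graphs, the $\Delta$-approximation of~\cite{BCGS} was followed by faster $O(\Delta)$-approximations~\cite{BHR,KKSS}. With $O(\log n)$ rounds of $\LOCAL$, ratio $1+\eps$ is possible in every graph~\cite{CL}.

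Kuhn, Moscibroda and Wattenhofer~\cite{KMW} prove that every constant approximation of maximum matching requires $\Omega(\min\{\log\Delta/\log\log\Delta,\sqrt{\log n/\log\log n}\})$ rounds. Khoury and Schild prove an $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ bound for maximal matching~\cite{KS25}, and rule out truly sublogarithmic algorithms for maximal independent set~\cite{KS26}. These two results concern maximality, whereas Theorem~\ref{thm:logdelta} concerns the expected size of the output. High-girth graphs show that beating a ratio of order $\Delta/\log\Delta$ requires $\Omega(\log_\Delta n)$ rounds~\cite[Theorem~5]{BHR}. For $\Delta=\beta$ this is a barrier of order $\beta/\log\beta$. Theorem~\ref{thm:logn} raises it to $\beta/4$ by applying the same kind of argument to the conflict graphs used in~\cite{DFRR,LM}.

Our main algorithm borrows several ideas. Its potential is a Caro--Wei bound with auxiliary node weights, as used by Martinsson and Steiner~\cite{MS}. Rescaling such weights so that they form martingales goes back to the nibble method, as in Johansson~\cite{Johansson}. The weight layers come from~\cite{BCGS}, and the fractional solver is an instance of multiplicative weights~\cite{AHK}.

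\section{Approximation Algorithms}

Subsection~\ref{sec:fast} gives the baseline algorithm. Subsection~\ref{sec:relax} defines our relaxation, and Subsection~\ref{sec:round} rounds it. We write $N(v)=N[v]\setminus\{v\}$, $N[C]=\bigcup_{v\in C}N[v]$, and $x(S)=\sum_{v\in S}x_v$.

\subsection{A fast $(\beta/2+\eps)$-approximation via local search}\label{sec:fast}

We use two known results.

\begin{fact}[{\cite[Theorem~3.1]{BCGS}}]\label{fact:nmis}
In $O(\log\Delta/\log\log\Delta)$ rounds one can compute an independent set $I$ such that each node lies in $N[I]$ with probability at least $1/2$.
\end{fact}

\begin{fact}[\cite{HS}]\label{fact:hs}
For every $\beta\geq3$ and $\rho>\beta/2$ there is a $k$ with the following property. Let $E_1,\dots,E_m$ be subsets of a set $A$, with each element in at most $\beta$ of them. If any $j\leq k$ of the subsets together contain at least $j$ elements, then $m\leq\rho|A|$.
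\end{fact}

\begin{theorem}\label{thm:fast}
For $\beta\geq3$, there is an algorithm for unweighted graphs that has ratio $\beta/2+\eps$ and runs in $O(\log\Delta/\log\log\Delta)$ rounds.
\end{theorem}

\begin{proof}
Let $\rho=(\beta+\eps)/2$ and take $k$ from Fact~\ref{fact:hs}. An \emph{improvement} for the current solution $I$ is an inclusion-minimal independent set $C$ with $|N[C]\cap I|<|C|\leq k$. By minimality, $C$ cannot be split into two nonempty parts whose neighborhoods in $I$ are disjoint. So its nodes are within distance $2k$ of each other. Two improvements $C,C'$ \emph{conflict} if $C'\cap N[C]\neq\emptyset$. The conflict graph has degree $\Delta^{O(1)}$, and a round on it can be simulated in $O(1)$ rounds of $G$.

Start with $I=\emptyset$. In each phase, apply Fact~\ref{fact:nmis} to the conflict graph, delete $N[C]$ from $I$ for all chosen $C$, and then add all chosen $C$ to $I$. The set $I$ stays independent and grows by at least the number of chosen improvements.

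Let $B$ be a largest $\beta$-sparse independent set, and let $g=|B|-\rho|I|$ at the start of a phase. Take a maximal family $\mathcal F$ of pairwise disjoint improvements contained in $B$. The sets $N[b]\cap I$, for the nodes $b\in B$ not covered by $\mathcal F$, satisfy the hypothesis of Fact~\ref{fact:hs}. Hence $|\mathcal F|\geq g/k$. Any improvement $C$ has $|N[C]\cap B|\leq k\beta$, so it equals or conflicts with at most $k\beta$ members of $\mathcal F$. The expected number of chosen improvements is therefore at least $g/(2k^2\beta)$, and the expected new value of $g$ is at most $(1-\rho/(2k^2\beta))g$. After a constant number of phases, $\E[g]$ is at most an arbitrarily small constant times $|B|$, which gives the theorem.
\end{proof}

\subsection{A $(\beta/4+\sqrt\beta+1+\eps)$-approximation via a local relaxation}\label{sec:relax}

Let $R$ be a constant. A \emph{cluster} is a nonempty independent set of at most $\beta^R$ nodes that are within distance $2R$ of each other. For a cluster $C$, let $\mathcal A_C$ be the family of $\beta$-sparse independent sets of $G$ contained in $N[C]$. For $x\in\mathbb R_{\geq0}^V$ define
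\begin{align}
\chi_C(x)&=\min\Big\{\sum_{A\in\mathcal A_C}\mu_A \;:\; \mu\geq0,\ \sum_{A\ni v}\mu_A\geq x_v\text{ for all }v\in N[C]\Big\}\notag\\
&=\max\big\{\pi\cdot x \;:\; \pi\geq0\text{ is supported on }N[C],\ \pi(A)\leq1\text{ for all }A\in\mathcal A_C\big\}.\label{eq:dual}
\end{align}
The two expressions are equal by LP duality. We call $x$ \emph{$R$-feasible} if $\chi_C(x)\leq1$ for every cluster $C$. An $R$-feasible vector has two properties.
\begin{itemize}
\item[(F1)] For every cluster $C$ and every vector $0\leq x'\leq x$, there is a random set in $\mathcal A_C$ that contains each $v\in N[C]$ with probability exactly $x'_v$. To get it, pick $A$ with probability $\mu_A$, or the empty set with the remaining probability, and then drop nodes at random.
\item[(F2)] $x(N[v])\leq\beta$ for every $v$. This follows from (F1) with $C=\{v\}$ and $x'=x$.
\end{itemize}

The next two lemmas hold for every constant $\delta\in(0,1/10)$. The first is proved in Appendix~\ref{app:lp}, and the second in Subsection~\ref{sec:round}.

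\begin{lemma}\label{lem:lp}
For every constant $R$, an $R$-feasible $x$ with $w\cdot x\geq(1-8\delta)\OPT_\beta$ can be computed deterministically in $O(\kappa^2\log\Delta)$ rounds.
\end{lemma}

\begin{lemma}\label{lem:round}
There is a constant $R=R(\beta,\delta)$ such that, given an $R$-feasible $x$, one can compute in $O(1+\log W)$ rounds an independent set $I$ with
\[\E[w(I)]\geq\frac{(1-3\delta)\,w\cdot x}{(1+\sqrt\beta/2)^2}.\]
\end{lemma}

Applying them with a small enough $\delta$ gives the main result of this section.

\begin{theorem}\label{thm:quarter}
There is an algorithm for weighted graphs that has ratio $\beta/4+\sqrt\beta+1+\eps$ and runs in $O(\kappa^2\log\Delta+\log W)$ rounds.
\end{theorem}

\subsection{Distributed rounding}\label{sec:round}

We use the constants
\[a=2\sqrt\beta,\qquad \theta=\frac{1-\delta}{1+a/4},\qquad Z=\frac{1+\beta/a}{\delta}.\]
Choose $R$ so that $2\beta Z(1-\delta)^R\leq1/4$, and let $K=(R+1)\beta^{R+1}$ and $\eta=\delta/(8\beta Z(2K+1))$.

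\paragraph{The potential.} The algorithm maintains an independent set $I$, initially empty, and a multiplier $z_v$ for each node, initially $1$. A node is \emph{active} if $z_v>0$, and \emph{deactivating} it means setting $z_v=0$. Between steps, every active node lies outside $N[I]$ and has $z_v\in[1,Z]$. Let $y_v=x_vz_v$. For an active node $v$ define
\[d_v=z_v+y(N(v))/a,\qquad \psi_v=z_v/d_v\leq1,\]
and let $\psi_v=0$ for inactive nodes. The potential is $\Phi=\sum_v\phi_v$, where $\phi_v=\theta w_vx_v\psi_v$. By (F2), initially
\begin{equation}\label{eq:initial}
\Phi\geq\frac{\theta\,w\cdot x}{1+\beta/a}.
\end{equation}
Deactivating a set $S$ does not decrease $\psi_v$ for $v\notin S$, so it decreases $\Phi$ by at most $\phi(S)$.

\paragraph{Children of clusters.} For a cluster $C$ and an active node $v\in N[C]$, let
\[\tau_v(C)=\frac{z_v+y(N(v)\cap N[C])/a}{d_v}\in[0,1].\]
For all other nodes let $\tau_v(C)=0$. The \emph{child} of $C$ is a random set $C'\in\mathcal A_C$ that contains each $v$ with probability $x_v\psi_v\tau_v(C)$. Such a distribution exists by (F1), and the nodes select one by a fixed rule.

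\begin{claim}\label{clm:child}
The child $C'$ of $C$ satisfies $\E[y(N[C'])]\leq(1+a/4)\,y(N[C])$.
\end{claim}
\begin{proof}
Write $\tau_v=\tau_v(C)$. Since $C'\subseteq N[C]$, we have $y(N[C'])\leq y(N[C])+\sum_{v\in C'}y(N(v)\setminus N[C])$. The term of $v$ equals $ad_v(1-\tau_v)$. Since $x_v\psi_vd_v=y_v$, the expectation of the sum is $a\sum_{v\in N[C]}y_v\tau_v(1-\tau_v)\leq(a/4)\,y(N[C])$.
\end{proof}

\paragraph{Rates.} Split the nodes into layers $V_j=\{v:2^{j-1}<w_v\leq2^j\}$ for $0\leq j\leq\lceil\log_2W\rceil$. The layers are processed from the heaviest down. While $V_j$ is processed, all heavier nodes are inactive. Given the current multipliers, let $\nu_0(\{v\})=\theta x_v\psi_v$ for $v\in V_j$, and let $\nu_0$ be zero on all other clusters. For $0\leq i<R$ and nonempty $C'$ let
\[\nu_{i+1}(C')=\theta\sum_C\nu_i(C)\Pr[\text{the child of $C$ is }C'].\]
A set in the support of $\nu_i$ consists of at most $\beta^i$ active nodes, all within distance $i$ of one node, so it is a cluster. The \emph{selection}, \emph{hit} and \emph{loss} rates of a node are
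\[s_i(v)=\sum_{C\ni v}\nu_i(C),\qquad h_i(v)=\sum_{C:\,v\in N[C]}\nu_i(C),\qquad \ell_i(v)=\sum_C\nu_i(C)\tau_v(C)\leq h_i(v).\]
We write $\nu,s,h,\ell$ for the sums of these quantities over $i=0,\dots,R$.

\begin{framed}
\noindent\textbf{Processing layer $V_j$.} Repeat the following step $\lceil(4/\eta)\ln Z\rceil$ times.
\begin{enumerate}
\item Deactivate each active node of $V_j$ independently with probability $\eta/4$.
\item Compute the rates. Mark each cluster $C$ independently with probability $1-e^{-\eta\nu(C)}$. A marked cluster $C$ \emph{hits} the nodes of $N[C]$. A node joins $I$ if exactly one marked cluster hits it and that cluster contains it. Deactivate all nodes that are hit, and multiply every other $z_v$ by $e^{\eta h(v)}$.
\item Deactivate every node with $z_v>Z$.
\end{enumerate}
At the end, deactivate the remaining nodes of $V_j$.
\end{framed}

The rates depend only on the state within distance $O(R)$, and the node of $C$ with the smallest identifier tosses the coin of $C$. Thus each layer takes $O(1)$ rounds. If two adjacent nodes joined $I$ in the same step, the cluster of one would hit the other, and hence contain both. This is impossible because clusters are independent. A node that joins $I$ is active, and its whole closed neighborhood is then deactivated. So $I$ is always independent.

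\paragraph{Analysis.} Let $F=\phi(V_j)$ be the potential of the current layer at the start of Line~2.

\begin{claim}\label{clm:rates}
We have $h(v)\leq K$ for every $v$, and $\sum_v\phi_vh_i(v)\leq2\beta Z(1-\delta)^iF$ for every $i\leq R$.
\end{claim}
\begin{proof}
By the definition of a child,
\begin{equation}\label{eq:pay}
s_{i+1}(v)=\theta x_v\psi_v\,\ell_i(v).
\end{equation}
Thus $s_0(v)\leq x_v$ and $s_{i+1}(v)\leq x_vh_i(v)$. Also $h_i(v)\leq\sum_{u\in N[v]}s_i(u)$. By (F2) and induction, $h_i(v)\leq\beta^{i+1}$, which gives the first bound.

Let $m_i=\sum_vy_vh_i(v)=\sum_C\nu_i(C)\,y(N[C])$. Claim~\ref{clm:child} gives $m_{i+1}\leq\theta(1+a/4)m_i=(1-\delta)m_i$. Since $y(N[v])\leq\beta Z$ and the weights in $V_j$ exceed $2^{j-1}$, we have $m_0\leq\beta ZF/2^{j-1}$. An active node has $w_v\leq2^j$ and $\theta\psi_v\leq1\leq z_v$, so $\phi_v\leq2^jy_v$. Hence $\sum_v\phi_vh_i(v)\leq2^jm_i$, which gives the second bound.
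\end{proof}

\begin{claim}\label{clm:drift}
Line~2 increases $w(I)+\Phi$ by at least $\eta F/2$ in expectation.
\end{claim}
\begin{proof}
Fix an active node $v$. It joins $I$ with probability
\[\sum_{C\ni v}\big(1-e^{-\eta\nu(C)}\big)e^{-\eta(h(v)-\nu(C))}\geq\eta s(v)e^{-\eta h(v)}\geq\eta s(v)(1-\eta h(v)).\]
Summing~\eqref{eq:pay} over $i<R$ and adding $s_0(v)$ gives
\begin{equation}\label{eq:gain}
w_vs(v)=\phi_v\big(\mathbf 1[v\in V_j]+\ell(v)-\ell_R(v)\big)\leq(K+1)\phi_v.
\end{equation}

Next we bound the loss of potential, using primes for values after Line~2. Let $h(u,v)\leq h(v)$ be the sum of $\nu(C)$ over the clusters with $u,v\in N[C]$. The event $\mathcal S$ that $v$ is not hit has probability $e^{-\eta h(v)}$. Given $\mathcal S$, a node $u$ is not hit with probability $e^{-\eta(h(u)-h(u,v))}$, so $\E[z'_u\mid\mathcal S]=z_ue^{\eta h(u,v)}$. By the definition of $\tau_v$,
\[z_vh(v)+\frac1a\sum_{u\in N(v)}y_uh(u,v)=d_v\,\ell(v).\]
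Since $\eta K\leq1$ and $e^t\leq1+t+t^2$ on $[0,1]$, it follows that
\[\E[d'_v\mid\mathcal S]=z_ve^{\eta h(v)}+\frac1a\sum_{u\in N(v)}y_ue^{\eta h(u,v)}\leq d_v\big(1+\eta\ell(v)+\eta^2h(v)^2\big).\]
By Jensen's inequality,
\[\E[\psi'_v]\geq\Pr[\mathcal S]\,\frac{z_ve^{\eta h(v)}}{\E[d'_v\mid\mathcal S]}\geq\psi_v\big(1-\eta\ell(v)-\eta^2h(v)^2\big).\]

Now add the gains and losses of all nodes. By~\eqref{eq:gain}, the terms $\eta\phi_v\ell(v)$ cancel. The expected change of $w(I)+\Phi$ is therefore at least
\[\eta F-\eta\sum_v\phi_v\ell_R(v)-\eta^2(2K+1)\sum_v\phi_vh(v).\]
By Claim~\ref{clm:rates}, the first sum is at most $2\beta Z(1-\delta)^RF\leq F/4$, and the second is at most $2\beta ZF/\delta$. By the choice of $\eta$, the total is at least $\eta F/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $F_0$ be the potential of the current layer before Line~1. This line decreases $\Phi$ by at most $\eta F_0/4$ in expectation, and it leaves $\E[F]\geq(1-\eta/4)F_0\geq F_0/2$. By Claim~\ref{clm:drift}, Lines~1 and~2 together do not decrease the expectation of $w(I)+\Phi$.

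Deactivating $v$ in Line~3 or at the end of its layer costs at most $\theta w_vx_v$. Line~2 preserves the expectation of $z_v$, so $z_v$ is a nonnegative supermartingale that starts at $1$. Hence it ever exceeds $Z$ with probability at most $1/Z$. The probability that $v$ survives all executions of Line~1 in its own layer is also at most $1/Z$. These deactivations therefore cost at most $2\theta\,w\cdot x/Z$ in expectation.

At the end $\Phi=0$, so~\eqref{eq:initial} gives
\[\E[w(I)]\geq\frac{\theta\,w\cdot x}{1+\beta/a}-\frac{2\theta\,w\cdot x}{Z}=\frac{(1-\delta)(1-2\delta)\,w\cdot x}{(1+a/4)(1+\beta/a)}.\]
Since $a/4=\beta/a=\sqrt\beta/2$, the lemma follows.
\end{proof}

\section{Lower Bounds}

Both lower bounds hold even if the nodes know $n$ and share their random bits. We assign the identifiers and port numbers uniformly at random. Then two nodes with isomorphic rooted radius-$(T+1)$ neighborhoods, in graphs of the same size, join the output of a $T$-round algorithm with the same probability. An upper bound on the expected output size under a random assignment also holds for some fixed assignment. We use the theorem of Erd\H{o}s and Sachs~\cite{ES} that for all $d,g\geq3$ there is a $d$-regular graph with girth at least $g$ and $d^{O(g)}$ vertices.

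\subsection{Beating $(\beta-1)/3$ requires $\Omega(\log\Delta)$ rounds}

\begin{theorem}\label{thm:logdelta}
Let $\beta\geq5$ and $\rho<(\beta-1)/3$. For every $T\geq1$ there is an unweighted graph on which no $T$-round algorithm has ratio $\rho$. The graph has $2^{O(T)}$ nodes, maximum degree $2^{\Theta(T)}$, neighborhood independence at most $3\beta$, and a $\beta$-sparse maximum independent set. Thus ratio $\rho$ requires $\Omega(\log\Delta)$ rounds, even when $\Delta=n^{\Omega(1)}$.
\end{theorem}

Let $D=\beta-1$ and $J=T+2$. Fix an odd prime $q\geq D$ with $3/D+q^{-3}<1/\rho$. It does not depend on $T$.

\paragraph{Slots and hubs.} We start with a bipartite graph $H$ of girth at least $4T+8$ and size $2^{O(T)}$. One side consists of $m$ \emph{slots} of degree $3$, and the other of $3m/D$ \emph{hubs} of degree $D$. To obtain it, take the bipartite double cover of a $3D$-regular Erd\H{o}s--Sachs graph. Split each left vertex into $D$ vertices of degree $3$, and each right vertex into $3$ vertices of degree $D$. Neither operation decreases the girth.

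Each slot gives its three hubs the distinct \emph{offsets} $0,1,2$. Each hub gives its $D$ slots distinct \emph{points} of $\F_q$. These choices are arbitrary.

\paragraph{Labels and words.} A \emph{label} is a string $x=(x_1,\dots,x_{3J+2})$ over $\F_q$, and we set $x_p=0$ for $p\leq0$. Let $s$ be a slot and $h$ one of its hubs, with offset $i$ and point $a$. The \emph{word} $f_{s,h}(x)$ is the sequence of polynomials $(P_0,\dots,P_J)$ in $\F_q[X]$ given by
\[P_j=x_{3j+i-2}+x_{3j+i-1}(X-a)+x_{3j+i}(X-a)^2.\]
The map $f_{s,h}$ is linear. For points $a\neq a'$, let $U_{a,a'}$ be the span of $(X-a)^2$ and $(X-a')^2$. Since $q$ is odd, the squares $(X-a)^2$ of any three distinct points are linearly independent, by the Vandermonde determinant.

\begin{framed}
\noindent\textbf{The graph $G$.} The nodes are the pairs $(s,x)$ of a slot and a label. The nodes of each slot form a clique. Suppose that slots $s\neq s'$ share a hub $h$, at which their points are $a$ and $a'$. Then $(s,x)$ and $(s',x')$ are adjacent if the sequence $f_{s,h}(x)-f_{s',h}(x')$ is nonzero and its first nonzero entry lies in $U_{a,a'}$. There are no other edges.
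\end{framed}

The labels serve only to define $G$, and are not given to the algorithm. A closed neighborhood meets at most $1+3(D-1)$ slots, each of which is a clique on $q^{3T+8}$ nodes. This gives the stated bounds on the size, the degree and the neighborhood independence.

\begin{lemma}\label{lem:sparse}
The set $B=\{(s,0):s\text{ is a slot}\}$ is a maximum independent set, and it is $\beta$-sparse.
\end{lemma}
\begin{proof}
All words of $B$ are zero, so $B$ is independent. It is maximum because it meets every slot. Consider a node $(s,x)$ with $x\neq0$, and let $p$ be the first position with $x_p\neq0$. It has one neighbor in $B$ inside its own slot.

Let $h$ be a hub of $s$, at which $s$ has point $a$. If $f_{s,h}(x)=0$, then $h$ contributes no neighbor in $B$. Otherwise, the first nonzero entry $P$ of this word is the one that involves $x_p$. The neighbors contributed by $h$ then correspond to its points $a'\neq a$ with $P\in U_{a,a'}$. Each of the following cases occurs for at most one of the three offsets.
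\begin{itemize}
\item The digit $x_p$ is the coefficient of $(X-a)^2$. Then $h$ contributes at most $D-1$ neighbors.
\item The digit $x_p$ is the coefficient of $X-a$. Then $P(a)=0$, and $P$ is not a multiple of $(X-a)^2$. If $P=c(X-a)^2+c'(X-a')^2$, then evaluating at $a$ gives $c'=0$, a contradiction. So $h$ contributes no neighbor.
\item The digit $x_p$ is the constant coefficient. Again $P$ is not a multiple of $(X-a)^2$. For distinct $a,a',a''$, the intersection $U_{a,a'}\cap U_{a,a''}$ contains only such multiples. So $h$ contributes at most one neighbor.
\end{itemize}
In total there are at most $1+(D-1)+1=\beta$ neighbors in $B$.
\end{proof}

Call a node $(s,x)$ \emph{deep} if $x_1=\dots=x_{3J}=0$. Each slot has $q^2$ deep nodes.

\begin{lemma}\label{lem:shallow}
An independent set contains at most $3m/D$ nodes that are not deep.
\end{lemma}
\begin{proof}
Let $(s,x)$ have its first nonzero digit at position $p\leq3J$. Assign it to the hub of $s$ with offset $p\bmod3$. The first nonzero entry of its word at this hub is $x_p(X-a)^2$, where $a$ is the point of $s$.

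Consider two nodes that are assigned to the same hub. If they lie in the same slot, they are adjacent. Otherwise let $a\neq a'$ be their points, and look at the first entry at which either word is nonzero. There the words differ by $c(X-a)^2-c'(X-a')^2$ with $(c,c')\neq(0,0)$. This is a nonzero element of $U_{a,a'}$, so the nodes are again adjacent. Hence an independent set has at most one node assigned to each hub.
\end{proof}

It remains to show that a fast algorithm cannot find the deep nodes.

\begin{lemma}\label{lem:symmetry}
Let $s_0$ be a slot, and let $y$ be a label whose first $3(J-1)$ digits are zero. Then $(s_0,0)$ and $(s_0,y)$ have isomorphic rooted radius-$(T+1)$ neighborhoods.
\end{lemma}
\begin{proof}
Say that two slots are one step apart if they share a hub, and let $\mathcal B$ be the set of slots within $T+1$ steps of $s_0$. By the girth bound, these slots and their hubs induce a tree in $H$. We root it at $s_0$. We construct labels $y^s$ for $s\in\mathcal B$, starting with $y^{s_0}=y$, such that:
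\begin{enumerate}
\item[(i)] if $s$ is $t$ steps from $s_0$, then the first $3(J-1-t)$ digits of $y^s$ are zero;
\item[(ii)] if $s,s'\in\mathcal B$ share a hub $h$, then $f_{s,h}(y^s)=f_{s',h}(y^{s'})$.
\end{enumerate}

Suppose that $y^s$ is defined and that $s$ is $t\leq T$ steps from $s_0$. Put $k=J-1-t\geq1$. Let $h$ be a child of $s$, and let $s'$ be a child of $h$, with offset $i'$ and point $a'$. The entries $0,\dots,k-1$ of $f_{s,h}(y^s)$ involve only positions up to $3k-1$, so they are zero. Expand each entry $j$ of this word in the basis $1,\,X-a',\,(X-a')^2$, and use the coefficients as the digits $3j+i'-2,\ 3j+i'-1,\ 3j+i'$ of $y^{s'}$. Set the remaining digits to zero. Entry $0$ vanishes, so no nonzero digit is placed at a position $p\leq0$, and $y^{s'}$ is a label. It has the required word, and its first $3(k-1)$ digits are zero. This establishes (i) and (ii).

By (ii) and linearity, the bijection $(s,x)\mapsto(s,x+y^s)$ preserves all differences of words. It is therefore an automorphism of the subgraph of $G$ induced by the slots of $\mathcal B$. This subgraph contains the radius-$(T+1)$ neighborhood of every node of $s_0$, and the automorphism maps $(s_0,0)$ to $(s_0,y)$.
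\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logdelta}]
Let $I$ be the output of a $T$-round algorithm. In each slot, Lemma~\ref{lem:symmetry} applies to $q^5$ nodes, which include the $q^2$ deep ones. These nodes join $I$ with equal probability, and at most one of them joins. So $I$ contains at most $m/q^3$ deep nodes in expectation. By Lemma~\ref{lem:shallow},
\[\E[|I|]\leq(3/D+q^{-3})\,m<m/\rho,\]
whereas $\OPT_\beta=m$ by Lemma~\ref{lem:sparse}.
\end{proof}

The proof applies equally to disjoint copies of $G$, so the bound also holds when $n$ is arbitrarily large compared with $\Delta$.

\subsection{Beating $\beta/4$ requires $\Omega(\log n)$ rounds}

The following theorem is proved in Appendix~\ref{app:logn}.

\begin{theorem}\label{thm:logn}
Let $\beta\geq5$ and $\rho<\beta/4$. Ratio $\rho$ requires $\Omega(\log n)$ rounds on unweighted graphs that have neighborhood independence at most $\beta$ and maximum degree bounded in terms of $\beta$ and $\rho$.
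\end{theorem}

We can now put the bounds together.

\begin{corollary}\label{cor:three}
Let $\beta\geq175$. Consider the unweighted graphs that have a $\beta$-sparse maximum independent set and neighborhood independence at most $3\beta$. On this class, the randomized $\LOCAL$ complexity of $\rho$-approximating maximum independent set in expectation is
\[
\begin{array}{ll}
\Theta(\log\Delta/\log\log\Delta)&\text{for }\rho>\beta/2,\\[2pt]
\Theta(\log\Delta)&\text{for }\beta/4+\sqrt\beta+1<\rho<(\beta-1)/3,\\[2pt]
\Theta(\log n),\text{ already for a large constant }\Delta,&\text{for }1<\rho<\beta/4.
\end{array}
\]
\end{corollary}
\begin{proof}
The first line follows from Theorem~\ref{thm:fast} and the matching lower bound of~\cite{KMW}, because the class contains all line graphs. The second follows from Theorems~\ref{thm:quarter} and~\ref{thm:logdelta}. Its interval is nonempty because $\beta-12\sqrt\beta-16>0$ for $\beta\geq175$. The third follows from Theorem~\ref{thm:logn} and the $O(\log n)$-round $(1+\eps)$-approximation of~\cite{CL}.
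\end{proof}

\section{Discussion}

For unweighted graphs with a $\beta$-sparse optimum, the best ratio attainable in time independent of $n$ is $\beta/4+O(\sqrt\beta)$. For large $\beta$, this ratio cannot be attained in the $O(\log\Delta/\log\log\Delta)$ rounds that suffice for matching. When the neighborhood independence is constant, one more factor of $\log\log\Delta$ is enough.

Several questions remain open. We do not know the complexity of the ratios between $(\beta-1)/3$ and $\beta/2$. The graphs of Theorem~\ref{thm:logdelta} are only guaranteed to have $\kappa\leq3\beta$, so the theorem does not rule out a faster algorithm under the stronger assumption $\kappa\leq\beta$. Finally, our main algorithm uses large messages, and its hidden constants grow quickly with $\beta$ and $1/\eps$. It would be interesting to implement it in $\CONGEST$, and to remove the dependence on $W$.

\appendix
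\section{Deferred Proofs}

\subsection{Solving the relaxation: proof of Lemma~\ref{lem:lp}}\label{app:lp}

We run multiplicative updates on the primal and the dual variables together. To keep both updates bounded, we temporarily ignore the nodes that see too much primal or dual mass. Sparsity implies that few nodes of the optimum are ignored.

\paragraph{Setup.} By~\eqref{eq:dual}, $\chi_C$ is convex, monotone and positively homogeneous. Singletons are $\beta$-sparse, so every feasible $\pi$ in~\eqref{eq:dual} has entries at most $1$. In particular $\chi_C(x)\leq x(N[C])$.

Let $B$ be a $\beta$-sparse independent set of weight $\OPT=\OPT_\beta$. Let $\Gamma=\Delta^{O(1)}$ be an upper bound both on $\Delta^2+1$ and, for every $v$, on the number of clusters $C$ with $v\in N[C]$. A distance-$2$ coloring splits $V$ into $\Delta^2+1$ independent sets that are $1$-sparse, so $w(V)\leq\Gamma\cdot\OPT$. If $w_C$ denotes the largest weight in $N[C]$, it follows that $\sum_Cw_C\leq\Gamma^2\,\OPT$. Set
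\[M=\beta^R,\qquad L=2\beta/\delta,\qquad Q=ML,\qquad \eta=\delta/(Q\kappa)^2,\qquad T=\lceil c\ln(\Delta)/\eta\rceil,\]
where $c$ is a sufficiently large constant. We may assume $\Delta\geq2$ and $\kappa\leq\Delta$.

\begin{framed}
\noindent\textbf{The solver.} Start with $u_v=1/\Gamma$ for every node and $\lambda_C=w_C/\Gamma^2$ for every cluster. Repeat the following $T$ times.
\begin{enumerate}
\item A node $v$ is \emph{asleep} in this iteration if
\[\text{(a)}\quad u(\{v'\in N[v]:w_{v'}\geq w_v\})>L\qquad\text{or}\qquad\text{(b)}\quad\sum_{C:\,v\in N[C]}\lambda_C>Qw_v.\]
Let $x_v=0$ if $v$ is asleep, and $x_v=u_v$ if it is awake.
\item For each cluster $C$, let $\pi_C$ attain $\chi_C(x)$ in~\eqref{eq:dual}, and let $p=\sum_C\lambda_C\pi_C$. Let $g_v=-1$ if $v$ is asleep, and $g_v=1-p_v/w_v$ if it is awake. Let $g_C=\chi_C(x)-1-\delta$.
\item Multiply each $u_v$ by $1+\eta g_v$, and each $\lambda_C$ by $1+\eta g_C$.
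\end{enumerate}
Let $\bar x$ be the average of the $T$ vectors $x$. Call $C$ \emph{violated} if $\chi_C(\bar x)>1+3\delta$. Output the vector that is zero on $N[C]$ for every violated $C$, and equals $\bar x/(1+3\delta)$ elsewhere.
\end{framed}

The output is $R$-feasible by construction. Each iteration takes $O(R)$ rounds, so the total is $O(\kappa^2\log\Delta)$. It remains to bound the value of the output.

\paragraph{The updates are small.} Fix a node $v$. Among the awake nodes of $N[v]$, repeatedly pick a lightest remaining node and remove it together with its remaining neighbors. By (a), each pick removes $x$-mass at most $L$. The picked nodes are independent, so there are at most $\kappa$ picks. Therefore
\begin{equation}\label{eq:width}
\chi_C(x)\leq x(N[C])\leq ML\kappa=Q\kappa.
\end{equation}
By (b), an awake node has $p_v\leq Qw_v$. So every $g_v$ and every $g_C$ has absolute value at most $Q\kappa$. For any such number $g$ we have $|\eta g|\leq1/2$, and hence
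\begin{equation}\label{eq:log}
\ln(1+\eta g)\geq\eta g-\eta^2g^2\geq\eta(g-\delta).
\end{equation}
A variable $u_v$ increases only when $v$ is awake, in which case $u_v\leq L$. So $u_v\leq2L$ at all times. By~\eqref{eq:log}, the average $\bar g_v$ of $g_v$ over the iterations satisfies, for large $c$,
\begin{equation}\label{eq:regret}
\bar g_v\leq\delta+\frac{\ln(2L\Gamma)}{\eta T}\leq2\delta.
\end{equation}

\paragraph{The average has large value.} Fix an iteration and let $\Lambda=\sum_C\lambda_C$. Since $B$ is $\beta$-sparse, the nodes of $B$ that satisfy (a) have total weight at most
\[\frac1L\sum_{b\in B}\sum_{v\in N[b]}w_vu_v\leq\frac\beta L\,w\cdot u=\frac\delta2\,w\cdot u.\]
Since $|N[C]\cap B|\leq\beta M$ for every cluster, those that satisfy (b) have total weight at most $\beta M\Lambda/Q=\delta\Lambda/2$. Moreover, $B\cap N[C]\in\mathcal A_C$, so $p(B)\leq\Lambda$. An awake node has $w_bg_b=w_b-p_b$, and a sleeping node has $w_bg_b\geq w_b-p_b-2w_b$. Hence
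\begin{equation}\label{eq:bench}
\sum_{b\in B}w_bg_b\geq\OPT-(1+\delta)\Lambda-\delta\,w\cdot u.
\end{equation}

Let $\Psi=w\cdot u+\Lambda$, and let $\Psi'$ be its value after the iteration. Since $\sum_C\lambda_C\chi_C(x)=p\cdot x$,
\begin{align*}
\frac{\Psi'-\Psi}{\eta}&=\big(w\cdot x-p\cdot x-w\cdot(u-x)\big)+\big(p\cdot x-(1+\delta)\Lambda\big)\\
&\leq2\,w\cdot x-(1-\delta)\,w\cdot u+\sum_{b\in B}w_bg_b-\OPT\\
&\leq(1+\delta)\,w\cdot x+\sum_{b\in B}w_bg_b-\OPT.
\end{align*}
The first inequality uses~\eqref{eq:bench}, and the second uses $u\geq x$. Now average over the iterations and apply~\eqref{eq:regret}. Initially $\Psi\leq2\,\OPT$, and $\eta T\geq2/\delta$ for large $c$. We obtain
\[\frac{\Psi_{\mathrm{final}}}{\eta T}+(1-3\delta)\OPT\leq(1+\delta)\,w\cdot\bar x.\]
This gives both $w\cdot\bar x\geq(1-4\delta)\OPT$ and $\Lambda_{\mathrm{final}}\leq2\eta T\,w\cdot\bar x$.

\paragraph{Violated clusters cost little.} If $C$ is violated, then by convexity the average of $g_C$ exceeds $2\delta$. By~\eqref{eq:log}, the final value of $\lambda_C$ is at least $w_C\Gamma^{-2}e^{\delta\eta T}$. By~\eqref{eq:width}, setting $\bar x$ to zero on $N[C]$ loses value at most $Q\kappa w_C$. The total loss over all violated clusters is thus at most
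\[Q\kappa\Gamma^2e^{-\delta\eta T}\Lambda_{\mathrm{final}}\leq2Q\kappa\Gamma^2\,\eta T\,e^{-\delta\eta T}\;w\cdot\bar x\leq\delta\,w\cdot\bar x.\]
The last step holds for large $c$, because $\kappa\Gamma^2=\Delta^{O(1)}$ and $\eta T\geq c\ln\Delta$. The output has value at least $\frac{(1-\delta)(1-4\delta)}{1+3\delta}\OPT\geq(1-8\delta)\OPT$. \qed

\subsection{The barrier at $\beta/4$: proof of Theorem~\ref{thm:logn}}\label{app:logn}

Let $d=\lceil\beta/2\rceil\geq3$, so that $2d-1\leq\beta$ and $\rho<d/2$. Choose $\delta>0$ with $(1+\delta)\rho<d/2$, and an integer $q$ with $q^\delta>2^{d/2}$. Let $H$ be a $d$-regular graph with $m$ vertices and girth $g=\Omega(\log m)$, and orient its edges arbitrarily.

Given a permutation $\sigma_e$ of $[q]$ for each edge $e$ of $H$, define a graph $G_\sigma$ as follows. Its nodes are the pairs $(e,\ell)$ with $\ell\in[q]$. If $e=(u,v)$, this node \emph{assigns} the value $\ell$ to $u$ and the value $\sigma_e(\ell)$ to $v$. Two nodes are adjacent if they assign different values to a common vertex. The nodes over one edge of $H$ form a clique, and a closed neighborhood meets at most $2d-1$ of these cliques. So $\kappa\leq\beta$, $\Delta<2dq$ and $n=dmq/2$.

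If every $\sigma_e$ is the identity, then the nodes $(e,1)$ form an independent set of size $dm/2$. Call this graph $G_0$.

Now choose the permutations independently and uniformly at random. An independent set of size $k$ yields a map $f:V(H)\to[q]$ and $k$ edges $e=(u,v)$ with $\sigma_e(f(u))=f(v)$. For a fixed map and a fixed set of $k$ edges, this happens with probability $q^{-k}$. So an independent set of size at least $(1+\delta)m$ exists with probability at most
\[q^m\,2^{dm/2}\,q^{-(1+\delta)m}<1.\]
Fix permutations for which there is no such set, and call the resulting graph $G_1$.

On any subtree of $H$, we can rename the values at each vertex, moving away from a root, so that all permutations on the subtree become the identity. Hence for $T\leq g/2-3$, the rooted radius-$(T+1)$ neighborhood of $(e,\ell)$ in $G_1$ is isomorphic to that of $(e,\ell)$ in $G_0$. A $T$-round algorithm therefore has the same expected output size on both graphs. On $G_1$ this size is less than $(1+\delta)m<(dm/2)/\rho$. So the algorithm does not have ratio $\rho$ on $G_0$. Since $g=\Omega(\log n)$, the theorem follows. \qed

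\end{document}
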